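# A Sharp Dimension-Free Tail Bound and the Calibration Horizon for Hölder-Weighted Monitoring of Gaussian Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the open-ended, Hölder-weighted maximum-norm detector of Bastian, Tieplova, Dörnemann and Kutta under i.i.d. Gaussian noise with known covariance. This is the law that defines its critical values. Let $Z$ be one noise vector and let $\beta\in[0,1/2)$ be the weight exponent. We prove that the probability of ever exceeding a threshold $x$ lies between $\mathbb P(\|Z\|>x)$ and
$$\Big(\frac{2-2\beta}{1-2\beta}+o(1)\Big)\,\mathbb P(\|Z\|>x).$$
The error vanishes as $x$ grows relative to the largest standard deviation, uniformly in the dimension, the covariance matrix and the training size $N$. Both constants are optimal. The proof rests on a weighted Lévy inequality that holds in every norm with no error term.

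We then bound from both sides the time $T$ for which the detector must be simulated to calibrate it. Suppose the variances are bounded above and away from zero, and the median $m$ of $\|Z\|$ diverges. For every covariance matrix, $T\ll Nm$ drives the open-ended level to one, while $T\gg Nm^2$ gives the nominal level. Neither order can be improved. For stationary, weakly correlated components in growing dimension $d$, we find the limiting level in closed form. It is nominal exactly when $T\gg N\log d$.

## 1 Introduction

In this paper, we ask how much it costs to monitor a high-dimensional data stream at all scales and for all time. The analyst holds a training sample of size $N$ and then receives new vectors in $\mathbb R^d$ one by one. The detector of Bastian, Tieplova, Dörnemann and Kutta [1] compares the training mean with every block of new data, in every component, and combines the comparisons with Hölder weights. Their Hölder–Gauss approximation reduces the null distribution to that of the same detector run on Gaussian noise.

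That Gaussian distribution is itself a complicated object. It is a supremum over infinitely many windows, with arbitrary dependence between components. In [1] it is bounded by $\mathcal O_P(\log^{1/2}(ed))$, and its quantiles are simulated on a finite horizon $T$, at a cost of order $dT^2$ per replication. Two questions remain. How large is the critical value? And how short can the simulation be?

There is a simple lower bound for the critical value. As monitoring continues, the detector converges to the norm of the standardized training error, which is distributed as a single noise vector. We show that all the other windows together multiply the resulting false alarm probability by at most
$$\kappa_\beta:=\frac{2-2\beta}{1-2\beta},$$
up to an error that vanishes for high thresholds. In this sense a scalar stream is the worst case among all dimensions and covariance matrices. The factor $\kappa_\beta$ is also the reciprocal of the exponent of $N$ in the delay bound of [1, Corollary 2.6].

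A union bound over components cannot give this result, because it ignores their dependence. A union bound over windows loses the constant. Our argument conditions on the whole vector at a crossing time and then follows only the component that crossed. This turns the problem into one about a scalar random walk.

Our contributions are as follows. The detector is always run on i.i.d. Gaussian noise with known covariance.

- **(I)** We prove a weighted Lévy inequality for Brownian motion. It holds in every norm, with the optimal constant $\kappa_\beta$.
- **(II)** We bound the tail of the open-ended detector above and below by the tail of one Gaussian vector, with optimal constants. When the typical norm of that vector is large relative to the largest standard deviation, this gives an asymptotically valid critical value that needs no simulation horizon.
- **(III)** For variances bounded above and away from zero, we prove lower and upper bounds on the horizon needed to simulate the exact critical value. We give covariance matrices that attain each bound.

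Section 2 treats critical values and Section 3 the simulation horizon. All proofs are in the Supplement.

### 1.1 Related literature

Open-ended monitoring after a training period goes back to Chu, Stinchcombe and White [2]. The weighted Brownian functional in Theorem 2.1 below is the null limit in Horváth, Hušková, Kokoszka and Steinebach [3]. The maximum over starting points is due to Fremdt [4], and the Hölder weights in [1] follow Kutta and Dörnemann [5]. In high dimensions, Gösmann, Stoehr, Heiny and Dette [6] prove a Gumbel limit for a different detector, under weak cross-sectional dependence and on a finite horizon. For the open-ended detector, the proof in [1] cuts time at $T=N^{1+\zeta}$ with $\zeta>2C_1$, where $\log d\lesssim N^{C_1}$. It therefore uses a horizon $T\gg N\log^2d$. We reduce this to $T\gg N\log d$ and show that no smaller order works for all covariance matrices.

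Two special cases of Theorem 2.1 are classical. Without weights it is Lévy's inequality. In dimension one it follows from the tangent bound for first passage densities; see Strassen [7], Durbin [8] and Lerche [9]. In fixed dimension, $\kappa_\beta$ is a Piterbarg constant [10], and our scalar lower bound is the usual local computation from that theory. Those tail asymptotics are not uniform in the dimension. Dimension-free estimates for the regularity of Banach-valued Brownian motion, such as those of Hytönen and Veraar [11], determine norms up to constant factors. Such factors in the threshold do not control a tail probability. We are not aware of an earlier version of Theorem 2.1 for general norms and positive exponents, or of Theorem 2.2.

We borrow two devices. Decomposing by an extreme crossing time and integrating out the overshoot is the method of Woodroofe [12] and of Hogan and Siegmund [13]. The passage from independent to weakly correlated components is Berman's comparison argument [14].

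A complementary line of work replaces non-Gaussian noise by Gaussian noise. See Köhne and Mies [15] for scalar multiscale statistics, and Chernozhukov, Chetverikov, Kato and Koike [16] for sharp high-dimensional bounds. Our results concern the Gaussian law that such approximations produce.

## 2 Statistical methodology: Critical values

### 2.1 Model and method

Let $Z_1,Z_2,\ldots$ be i.i.d. $\mathcal N(0,\Sigma)$ vectors in $\mathbb R^d$, where $\Sigma\neq0$ may be singular. Write $\|\cdot\|$ for the maximum norm and fix $\beta\in[0,1/2)$. The Gaussian detector of [1] is
$$\widetilde\Gamma_N^\beta(k)=\max_{0\le\ell<k}\frac{N^{1/2}}{(k-\ell)^\beta(N+k)^{1-\beta}}\Big\|\frac{k-\ell}{N}\sum_{n=1}^NZ_n-\sum_{n=N+\ell+1}^{N+k}Z_n\Big\|.$$
Put
$$G_{N,T}=\max_{1\le k\le T}\widetilde\Gamma_N^\beta(k),\qquad G_N=G_{N,\infty}=\sup_{k\ge1}\widetilde\Gamma_N^\beta(k).$$
A test with threshold $x$ has open-ended level $\mathbb P(G_N>x)$.

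We compare $G_N$ with one vector $Z\sim\mathcal N(0,\Sigma)$. Set
$$\bar F(x)=\mathbb P(\|Z\|>x),\qquad \sigma^2=\max_j\Sigma_{jj}.$$
Let $z(p)$ solve $\bar F(z(p))=p$, and let $m=z(1/2)$ be the median. We write $\Phi$ for the standard normal distribution function, $\phi$ for its density, and $\bar\Phi=1-\Phi$.

The calibration that we propose is to use the threshold $z(\alpha/\kappa_\beta)$. Each Monte Carlo replication then requires a single Gaussian vector.

Limits are taken along arbitrary sequences of models $(N,d,\Sigma,T)$ with $\beta$ fixed. The training size need not diverge, and there is no restriction on $d$ in terms of $N$.

### 2.2 Theoretical analysis

We begin with the inequality behind the constant.

**Theorem 2.1 (Weighted Lévy inequality).** *Let $W$ be a Brownian motion with $W(1)\sim\mathcal N(0,\Sigma)$. For all $\gamma\in[0,1/2)$ and $x>0$,*
$$\mathbb P\Big(\sup_{0<t\le1}\frac{\|W(t)\|}{t^\gamma}>x\Big)\le\kappa_\gamma\,\bar F(x).$$

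This controls the windows that start at $\ell=0$. Our main result shows that adding all other starting points leaves the leading constant unchanged.

**Theorem 2.2.** *There is a constant $C$, depending only on $\beta$, such that for all $N$, $d$, $\Sigma$ and $x>0$, with $\xi=x/\sigma$,*
$$\bar F(x)\le\mathbb P(G_N>x)\le\Big(\kappa_\beta+C\,\frac{\log(e+\xi)}{\xi^2}\Big)\bar F(x).$$

The error is relative, so the bound is informative at arbitrarily small levels. Since $z(\alpha/\kappa_\beta)\ge m$, we obtain the following at once.

**Corollary 2.3.** *Fix $\alpha\in(0,1/2)$. No threshold below $z(\alpha)$ has level at most $\alpha$. If $m/\sigma\to\infty$, then*
$$\frac{\alpha}{\kappa_\beta}\le\mathbb P\big(G_N>z(\alpha/\kappa_\beta)\big)\le\alpha+o(1).$$

**Remark 2.4.** Both theorems hold for Gaussian noise in any separable Banach space. Write the norm as $\sup_j|f_j(\cdot)|$ for countably many functionals, and put $\sigma^2=\sup_j\operatorname{Var}f_j(Z)$. Apply the theorems to the first $d$ functionals and let $d\to\infty$.

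### 2.3 Optimality

Two covariance models attain the two ends of Theorem 2.2. In both, $d\to\infty$.

- **(W)** $\Sigma_{ij}=\varrho(|i-j|)$ for a fixed correlation function with $\varrho(n)\log n\to0$.
- **(E)** $\Sigma_{jj}=1$ and $\Sigma_{ij}=\rho$ for $i\ne j$, where $\rho\in(0,1)$ is fixed.

Model (W) includes independent components. It also includes the design $\varrho(n)=1/(1+n)$ simulated in [1].

**Theorem 2.5.** *Let $p\in(0,1)$.*

1. *For $d=1$, $\mathbb P(G_N>x)/\bar F(x)\to\kappa_\beta$ as $x/\sigma\to\infty$, uniformly in $N$. The constant in Theorem 2.1 is also optimal.*
2. *Under (W), $\mathbb P(G_N>z(p))\to1-(1-p)^{\kappa_\beta}$.*
3. *Under (E), $\mathbb P(G_N>z(p))\to p$.*

For example, take $\beta=0.4$, so that $\kappa_\beta=6$, and $\alpha=0.05$. Under (W), the threshold of Corollary 2.3 has limiting level about $0.049$. Under (E), its limiting level is $\alpha/6$.

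## 3 Statistical methodology: The simulation horizon

### 3.1 Model and method

Algorithm 1 of [1] targets the exact critical value by simulating the detector up to a finite time $T$. To isolate the effect of $T$, we give that algorithm the true covariance matrix and infinitely many replications.

Fix $\alpha\in(0,1/2)$. The algorithm then returns the $(1-\alpha)$-quantile $q_{N,T}$ of $G_{N,T}$. The resulting open-ended test has level
$$L_{N,T}=\mathbb P(G_N>q_{N,T})\ge\alpha.$$
Throughout this section we impose the variance condition of [1]: for fixed constants,
$$0<\underline\sigma^2\le\Sigma_{jj}\le\bar\sigma^2<\infty\qquad\text{for all }j.$$

### 3.2 Theoretical analysis

The first result holds for every correlation structure.

**Theorem 3.1.**

1. *If $m\to\infty$ and $T/(Nm)\to0$, then $L_{N,T}\to1$.*
2. *If $T/(Nm^2)\to\infty$, then $L_{N,T}\to\alpha$.*

Thus no fixed multiple of the training size is long enough once $m\to\infty$. Since $m^2=\mathcal O(\log(ed))$, a horizon $T\gg N\log(ed)$ always suffices. The next result shows that the gap between the two parts cannot be closed.

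**Theorem 3.2.**

1. *Assume (W) and $N\log d/T\to\theta\in[0,\infty)$, where $T=\infty$ is allowed. For $y>0$, define $x_d(y)$ by $2d\,\bar\Phi(x_d(y))=y$. Then*
$$\mathbb P\big(G_{N,T}\le x_d(y)\big)\to\exp\big(-\kappa_\beta\,y\,e^{-(1-2\beta)\theta}\big).\tag{3.1}$$
*For finite $T$, consequently,*
$$L_{N,T}\to1-(1-\alpha)^{\exp((1-2\beta)\theta)}.\tag{3.2}$$
*If instead $N\log d/T\to\infty$, then $L_{N,T}\to1$.*
2. *Under (E), $L_{N,T}\to\alpha$ whenever $T/(Nm)\to\infty$.*

Under (W) we have $m^2\sim2\log d$. Hence (W) requires the full horizon of Theorem 3.1(2), while (E) requires no more than the order in Theorem 3.1(1).

Formula (3.1) also shows when false alarms occur. Under (W), with the exact open-ended critical value, the probability of an alarm by time $T$ tends to
$$1-(1-\alpha)^{\exp(-(1-2\beta)\theta)}.$$
The test therefore spends its whole level at times of order $N\log d$.

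### 3.3 Non-Gaussian noise and limitations

Suppose the noise is i.i.d. and sub-Gaussian and that the dimension satisfies the growth condition of [1, Assumption 2.1]. Let $N\to\infty$. By [1, Theorem 2.2], the null distribution function of the open-ended detector then differs from that of $G_N$ by $o(1)$, uniformly over thresholds bounded away from zero. Our limits for the open-ended level at such thresholds carry over to that setting.

We do not analyze the estimation of $\Sigma$. The constant $C$ in Theorem 2.2 is not optimized, and our proof lets it grow as $\beta\uparrow1/2$. The horizon results do not affect the simulations in [1], where monitoring and calibration stop at the same time. Finally, at a fixed $p$ we leave open whether the worst limiting level over all covariance matrices with $m/\sigma\to\infty$ equals $1-(1-p)^{\kappa_\beta}$. We prove that it lies between this value and $\kappa_\beta p$.

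## References

[1] P. Bastian, D. Tieplova, N. Dörnemann and T. Kutta. Change point detection and localization in high-dimensional time series. arXiv:2608.14344, 2026.

[2] C.-S. J. Chu, M. Stinchcombe and H. White. Monitoring structural change. *Econometrica* 64, 1996.

[3] L. Horváth, M. Hušková, P. Kokoszka and J. Steinebach. Monitoring changes in linear models. *J. Statist. Plann. Inference* 126, 2004.

[4] S. Fremdt. Page's sequential procedure for change-point detection in time series regression. *Statistics* 49, 2015.

[5] T. Kutta and N. Dörnemann. Monitoring time series with short detection delay. *Electron. J. Stat.* 19, 2025.

[6] J. Gösmann, C. Stoehr, J. Heiny and H. Dette. Sequential change point detection in high dimensional time series. *Electron. J. Stat.* 16, 2022.

[7] V. Strassen. Almost sure behavior of sums of independent random variables and martingales. *Proc. Fifth Berkeley Symp.*, 1967.

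[8] J. Durbin. The first-passage density of a continuous Gaussian process to a general boundary. *J. Appl. Probab.* 22, 1985.

[9] H. R. Lerche. *Boundary Crossing of Brownian Motion*. Springer, 1986.

[10] V. I. Piterbarg. *Asymptotic Methods in the Theory of Gaussian Processes and Fields*. AMS, 1996.

[11] T. Hytönen and M. Veraar. On Besov regularity of Brownian motions in infinite dimensions. *Probab. Math. Statist.* 28, 2008.

[12] M. Woodroofe. A renewal theorem for curved boundaries and moments of first passage times. *Ann. Probab.* 4, 1976.

[13] M. Hogan and D. Siegmund. Large deviations for the maxima of some random fields. *Adv. in Appl. Math.* 7, 1986.

[14] M. R. Leadbetter, G. Lindgren and H. Rootzén. *Extremes and Related Properties of Random Sequences and Processes*. Springer, 1983.

[15] J. Köhne and F. Mies. At the edge of Donsker's theorem: asymptotics of multiscale scan statistics. arXiv:2506.05112, 2025.

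[16] V. Chernozhukov, D. Chetverikov, K. Kato and Y. Koike. Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474, 2026.

[17] C. Borell. The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* 30, 1975.

[18] V. Chernozhukov, D. Chetverikov and K. Kato. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probab. Theory Related Fields* 162, 2015.

# Supplement

Sections A and B prove the two maximal inequalities. Section C treats the examples, and Section D the general horizon bounds. Standard facts are collected in Section E. Constants $c,C>0$ may change from line to line.

## A Proof of Theorem 2.1

By time inversion, $U(u)=uW(1/u)$ is a Brownian motion with the same law as $W$. The event to be bounded is
$$\mathcal A=\{\|U(u)\|>b(u)\text{ for some }u\ge1\},\qquad b(u)=xu^{1-\gamma}.$$
The boundary $b$ is concave.

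**Step 1: A random walk identity.** Fix $\delta>0$. Let $S^{(j)}_k$ be a random walk with $\mathcal N(0,\delta\Sigma_{jj})$ steps. For $\mu>0$, put
$$I=\inf_{k\ge1}\big(k\delta\mu-S^{(j)}_k\big),\qquad H_j(\mu,y)=\mathbb P(I\ge y).$$
The function $H_j$ increases in $\mu$ and decreases in $y$.

The variable $I$ is integrable. It satisfies $I=\delta\mu-S_1^{(j)}+\min(0,I')$, where $I'$ has the same law as $I$. Taking expectations gives $\mathbb E\max(I,0)=\delta\mu$, that is,
$$\int_0^\infty H_j(\mu,y)\,dy=\delta\mu.\tag{A.1}$$
The right side does not depend on the variance of component $j$.

**Step 2: The last crossing.** For $\omega\in[0,1)$, let $\mathcal A_{\delta,\omega}$ be the event of a crossing on the grid $u_n=1+(n+\omega)\delta$, $n\ge0$. On $\mathcal A$, the crossing times contain an interval. Fatou's lemma therefore gives
$$\mathbb P(\mathcal A)\le\liminf_{\delta\to0}\int_0^1\mathbb P(\mathcal A_{\delta,\omega})\,d\omega.$$

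Since $\|U(u)\|/b(u)\to0$ almost surely, there is a last grid crossing on $\mathcal A_{\delta,\omega}$. To bound the probability that it occurs at $u$, condition on $U(u)$. Let $j$ be the first component attaining the norm. The subsequent grid increments of this component, multiplied by its sign at time $u$, form a copy of $S^{(j)}$. If there is no later crossing, concavity gives
$$\|U(u)\|+S_k^{(j)}\le b(u+k\delta)\le b(u)+k\delta b'(u)\qquad\text{for all }k\ge1.$$
The conditional probability of this is at most $H_j\big(b'(u),\|U(u)\|-b(u)\big)$.

Now $U(u)$ has the law of $\sqrt u\,Z$. Let $J$ be the first component attaining $\|Z\|$, and put $y(u)=\sqrt u\,\|Z\|-b(u)$. Summing over the grid and averaging over $\omega$ yields
$$\int_0^1\mathbb P(\mathcal A_{\delta,\omega})\,d\omega\le\frac1\delta\,\mathbb E\int_1^\infty\mathbb 1\{y(u)>0\}\,H_J\big(b'(u),y(u)\big)\,du.\tag{A.2}$$

**Step 3: Evaluation of the integral.** Put $u_*=(\|Z\|/x)^{2/(1-2\gamma)}$. Then
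$$y(u)=\sqrt u\,\|Z\|\big(1-(u/u_*)^{1/2-\gamma}\big).$$
The inner integral in (A.2) vanishes unless $\|Z\|>x$, and in that case it runs over $[1,u_*]$. Fix $\eta>0$ and split this range at $u_*/(1+\eta)$.

On the left part, $b'(u)\le x$ and
$$y(u)\ge y_0:=x\big(1-(1+\eta)^{\gamma-1/2}\big).$$
If $\delta x\le y_0/2$, the first step of the walk shows that $H_J\le\exp(-y_0^2/(8\sigma^2\delta))$. Since $\mathbb Eu_*<\infty$, this part contributes $o(1)$ to (A.2) as $\delta\to0$.

On the right part, use $b'(u_*)=(1-\gamma)\|Z\|/\sqrt{u_*}$, together with $1-v^a\ge a(1-v)$ for $a,v\in(0,1]$. We obtain
$$b'(u)\le\mu:=(1+\eta)^\gamma(1-\gamma)\frac{\|Z\|}{\sqrt{u_*}},\qquad y(u)\ge\mu'(u_*-u),$$
where
$$\mu':=(1+\eta)^{-1/2}\Big(\frac12-\gamma\Big)\frac{\|Z\|}{\sqrt{u_*}}.$$
By monotonicity and (A.1), the integral over this part is at most $\delta\mu/\mu'\le\delta(1+\eta)\kappa_\gamma$.

Hence $\mathbb P(\mathcal A)\le(1+\eta)\kappa_\gamma\bar F(x)$. Letting $\eta\to0$ completes the proof. ∎

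## B Proof of Theorem 2.2

### B.1 A Brownian representation

Realize $Z$ as $-N^{-1/2}\sum_{n\le N}Z_n$. Let $B$ be an independent Brownian motion with covariance $\Sigma$ and
$$B(k/N)=N^{-1/2}\sum_{n=N+1}^{N+k}Z_n.$$
Put $V(s)=sZ+B(s)$. For $0\le r<s$, write $h=s-r$ and define
$$\psi(r,s)=h^\beta(1+s)^{1-\beta},\qquad Y(r,s)=\frac{B(s)-B(r)}{\psi(r,s)},$$
$$X(r,s)=\frac{V(s)-V(r)}{\psi(r,s)}=\Big(\frac h{1+s}\Big)^{1-\beta}Z+Y(r,s).\tag{B.1}$$
Then $\widetilde\Gamma_N^\beta(k)=\max_{0\le\ell<k}\|X(\ell/N,k/N)\|$.

A covariance computation shows that
$$W(t)=\frac{V(s)}{1+s},\qquad t=\frac s{1+s},$$
is a Brownian motion with $W(1)=Z$. Moreover, $X(0,s)=W(t)/t^\beta$. Write $t_k=k/(N+k)$ and $t_\infty=1$. Letting $k\to\infty$ gives $G_N\ge\|Z\|$, which is the lower bound in Theorem 2.2.

Every linear combination of the vectors $X(r,s)$ and $Y(r,s)$ has the law of $aZ$ for some $a\ge0$. We call $a$ its *scale*. Direct computation gives
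$$\operatorname{scale}X(r,s)\le\Big(\frac h{1+s}\Big)^{1/2-\beta},\qquad\operatorname{scale}Y(r,s)\le\min\big\{h^{1/2-\beta},(1+s)^{-1/2}\big\}.\tag{B.2}$$

The scale of a difference defines a distance. For every $\epsilon\in(0,1]$, both families can be covered by at most $(K/\epsilon)^K$ balls of radius $\epsilon$, with $K$ depending only on $\beta$. To see this, note that $Y(r,s)$ has scale at most $\epsilon$ outside the region
$$h\ge\epsilon^{2/(1-2\beta)},\qquad s\le\epsilon^{-2}.$$
Inside the region, $1/\psi$ and its derivatives are bounded by a power of $1/\epsilon$. A grid whose mesh is a sufficiently high power of $\epsilon$ therefore gives a cover. For $X$, also discretize the coefficient of $Z$ in (B.1).

After enlarging $K$, the same covering bound holds for subfamilies and fixed multiples, with centers in the family itself.

### B.2 Windows of smaller variance

**Lemma B.1.** *Let $(D_w)$ be a subfamily of a fixed multiple of $X$ or $Y$, with all scales at most $a\in(0,1)$. If $x\ge\max(m,\sigma)$, then*
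$$\mathbb P\Big(\sup_w\|D_w\|>x\Big)\le Ce^{-cx^2/\sigma^2}\bar F(x).$$
*The constants depend only on $a$ and the covering constant $K$.*

*Proof.* By continuity it suffices to bound the supremum over a countable set. Put $\epsilon=(1-a)/18$. Choose nets of radii $\epsilon2^{-i}$ for $i\ge0$, and let $\pi_iw$ be a nearest point to $w$ in the $i$th net. Almost surely,
$$D_w=D_{\pi_0w}+\sum_{i\ge1}\big(D_{\pi_iw}-D_{\pi_{i-1}w}\big).$$
At step $i$ there are at most $(K2^i/\epsilon)^{2K}$ differences, each of scale at most $3\epsilon2^{-i}$.

Suppose every point of the first net has norm at most $(1+a)x/2$, and every difference at step $i$ has norm at most $3\epsilon2^{-i}(1+i)x$. Since $\sum_{i\ge1}(1+i)2^{-i}=3$, all $D_w$ then have norm at most $x$. The probability in the lemma is thus at most
$$\Big(\frac K\epsilon\Big)^K\bar F\Big(\frac{1+a}{2a}x\Big)+\sum_{i\ge1}\Big(\frac{K2^i}\epsilon\Big)^{2K}\bar F\big((1+i)x\big).$$
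Apply (E.2) to each term. In the sum, use $i^2x^2/(2\sigma^2)\ge x^2/(4\sigma^2)+i^2/4$. ∎

We record a consequence. Let $Y_*=\sup_{s\ge1,\,r<s}\|Y(r,s)\|$. By Lemma B.1 and (B.2), $Y_*$ is tight whenever $m$ and $\sigma$ are bounded. Brownian scaling and the inequality $1+s\le2s$ for $s\ge1$ give
$$\sup_{s\ge\lambda,\,r<s}\|Y(r,s)\|\quad\text{is stochastically dominated by}\quad2\lambda^{-1/2}Y_*.\tag{B.3}$$

### B.3 Removing the starting point

The next result replaces all starting points by $r=0$, at the price of a slightly larger exponent. Put $\nu=(65/64)^{(1-2\beta)/4}>1$.

**Proposition B.2.** *Let $\gamma\in(\beta,1/2)$ and $\mathcal K\subset\mathbb N$. Suppose that $x\ge\sigma$ and $\nu x\ge m$, and put $\xi=x/\sigma$. Then*
$$\mathbb P\Big(\sup_{k\in\mathcal K}\widetilde\Gamma_N^\beta(k)>x\Big)\le\frac{\mathbb P\big(\|W(t_k)\|>xt_k^\gamma\text{ for some }k\in\mathcal K\big)}{1-\exp(-0.15(\gamma-\beta)\xi^2)}+Ce^{-c\xi^2}\bar F(\nu x),$$
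*where $c$ and $C$ depend only on $\beta$.*

*Proof.* By monotone convergence we may assume that $\mathcal K$ is finite. An *alarm* is a triple $(r,s,f)$ with $f(X(r,s))>x$. Here $r=\ell/N<s=k/N$ with $k\in\mathcal K$, and $f$ is a coordinate functional or its negative. Call an alarm *regular* if
$$s\ge64,\qquad r\le s/2,\qquad f(Z)\ge3x/4.$$

**Step 1: Irregular alarms.** If $s<64$ or $r>s/2$, then $\nu X(r,s)$ has scale at most $1/\nu$ by (B.2).

If $s\ge64$ and $f(Z)<3x/4$, an alarm forces $\|Y(r,s)\|>x/4$ by (B.1). On this range, $4\nu Y(r,s)$ has scale at most $1/2$.

Apply Lemma B.1 at level $\nu x$ to these two families. Irregular alarms then have total probability at most $Ce^{-c\xi^2}\bar F(\nu x)$.

**Step 2: Regular alarms.** If a regular alarm exists, let $R$ be the largest starting point of one. The event $\{R=r\}$ belongs to
$$\mathcal G_r=\sigma\big(Z,\ B(u)-B(r):u\ge r\big).$$
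On this event, choose a regular alarm $(r,s,f)$ in a $\mathcal G_r$-measurable way. The vector $B(r)$ is independent of $\mathcal G_r$.

For $v\in[0,1/2]$, convexity gives $1-(1-v)^\beta\le2(1-2^{-1/2})v$. Therefore
$$\psi(0,s)-\psi(r,s)\le2(1-2^{-1/2})(1+1/s)^{1-\beta}\,r\le0.6\,r.$$
It follows that
$$f(V(s))>x\psi(r,s)+\tfrac34xr+f(B(r))\ge x\psi(0,s)+0.15\,xr+f(B(r)).$$

Put $\eta=(\gamma-\beta)/2$. For $r>0$, the Gaussian tail bound and $(0.15r+\eta)^2\ge0.6\,r\eta$ give
$$\mathbb P\big(0.15\,xr+f(B(r))<-\eta x\ \big|\ \mathcal G_r\big)\le\exp(-0.3\,\eta\xi^2).$$
For $r=0$ this probability is zero.

Outside that event, divide by $1+s$ and write $t=s/(1+s)\ge64/65$. We find
$$\|W(t)\|>x\big(t^\beta-\eta(1-t)\big)\ge xt^\gamma,$$
because $t^\beta-t^\gamma\ge t^{1/2}(\gamma-\beta)\log(1/t)\ge\eta(1-t)$.

So, given $R=r$, the event in the numerator has probability at least $1-\exp(-0.15(\gamma-\beta)\xi^2)$. Sum over $r$ and add the bound from Step 1. ∎

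Theorem 2.1 and Brownian scaling bound the numerator when $\mathcal K=\{1,\ldots,T\}$. Under the conditions of Proposition B.2, and for every $T\le\infty$, we obtain
$$\mathbb P(G_{N,T}>x)\le\frac{\kappa_\gamma\,\bar F\big(xt_T^{\gamma-1/2}\big)}{1-\exp(-0.15(\gamma-\beta)\xi^2)}+Ce^{-c\xi^2}\bar F(\nu x).\tag{B.4}$$

*Proof of the upper bound in Theorem 2.2.* If $x<m$, the claim is trivial because $\kappa_\beta\ge2$. If $\xi\le\xi_0$ for a constant $\xi_0=\xi_0(\beta)$, then $\bar F(x)\ge2\bar\Phi(\xi_0)$, and the claim holds for $C$ large enough.

In the remaining case, apply (B.4) with $T=\infty$ and
$$\gamma=\beta+14\,\xi^{-2}\log\xi.\tag{B.5}$$
For $\xi_0$ large, $\gamma\le(\beta+1/2)/2$, so that $\kappa_\gamma\le\kappa_\beta+C\xi^{-2}\log\xi$. The denominator in (B.4) is at least $1-\xi^{-2}$, and the last term is at most $C\xi^{-2}\bar F(x)$. ∎

## C Proofs of Theorems 2.5 and 3.2

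### C.1 One component

Let $d=1$ and $\Sigma=1$. Suppose that $x\to\infty$ and $x^2N/(2T)\to\theta<\infty$, and put $p(x)=\mathbb P(G_{N,T}>x)$. We claim that
$$\frac{p(x)}{2\bar\Phi(x)}\to\kappa_\beta e^{-(1-2\beta)\theta}.\tag{C.1}$$

For the upper bound, use (B.4) with (B.5). Since $x^2(t_T^{2\gamma-1}-1)/2\to(1-2\beta)\theta$, the bound follows from Mills' ratio.

For the lower bound, fix an integer $A\ge1$. Where $1-t=\mathcal O(x^{-2})$, the points $t_k$ have spacing $\mathcal O(x^{-4})$. We can thus choose points $\tau_0>\cdots>\tau_{A^2}$ among the $t_k$ with $k\le T$ such that
$$x^2(1-\tau_i)\to2\theta+i/A.$$
Define
$$p_A(x)=\mathbb P\Big(\max_i|W(\tau_i)|/\tau_i^\beta>x\Big)\le p(x).$$

Condition on $W(\tau_0)=x\tau_0^\beta-u/x$. For fixed $u$, the density of $W(\tau_0)$ at this point is
$$\phi(x)\exp\big(u-(1-2\beta)\theta+o(1)\big).$$
Under this conditioning, $W$ is a Brownian bridge on $[0,\tau_0]$. The variables $x(W(\tau_i)-x\tau_i^\beta)$ have means tending to $-u-(1-\beta)i/A$ and covariances tending to $\min(i,i')/A$.

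Let $B_0$ be a standard Brownian motion and put
$$\Xi_A=\max_{0\le i\le A^2}\big(B_0(i/A)-(1-\beta)i/A\big).$$
The cases $W(\tau_0)>0$ and $W(\tau_0)<0$ are disjoint and contribute equally. Fatou's lemma and $\phi(x)/x\sim\bar\Phi(x)$ give
$$\liminf\frac{p_A(x)}{2\bar\Phi(x)}\ge e^{-(1-2\beta)\theta}\int_{\mathbb R}e^u\,\mathbb P(\Xi_A>u)\,du=e^{-(1-2\beta)\theta}\,\mathbb Ee^{\Xi_A}.$$

As $A\to\infty$, $\Xi_A$ converges to $\sup_{v\ge0}(B_0(v)-(1-\beta)v)$ and is bounded by it. This supremum is exponential with rate $2(1-\beta)$, so $\mathbb Ee^{\Xi_A}\to\kappa_\beta$. This proves (C.1), and also
$$\lim_{A\to\infty}\limsup\frac{p(x)-p_A(x)}{\bar\Phi(x)}=0.\tag{C.2}$$

Taking $T=\infty$ gives the first assertion of Theorem 2.5(1). The lower bound used only the process $W(t)/t^\beta$, so it also proves that Theorem 2.1 is sharp. ∎

### C.2 Weakly correlated components

Assume (W) and put $x=x_d(y)$. Then $x^2\sim2\log d$, so Section C.1 applies to each component. Let
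$$G^A=\max_i\|W(\tau_i)\|/\tau_i^\beta.$$
A union bound over components gives
$$0\le\mathbb P(G^A\le x)-\mathbb P(G_{N,T}\le x)\le d\,\big(p(x)-p_A(x)\big).\tag{C.3}$$

Next, compare $G^A$ with the same maximum for independent components. The standardized thresholds $x\tau_i^{\beta-1/2}$ are at least $x$. Correlations within a component agree in the two models. Between components at distance $n$, they have modulus at most $|\varrho(n)|$. Lemma E.3 therefore gives, for fixed $A$,
$$\big|\mathbb P(G^A\le x)-(1-p_A(x))^d\big|\le C_A\,d\sum_{n=1}^{d}|\varrho(n)|\exp\Big(-\frac{x^2}{1+|\varrho(n)|}\Big)\to0.$$
Combine this with (C.1)–(C.3) and let $A\to\infty$. This proves (3.1).

The same comparison for a single vector gives $\bar F(x_d(y))\to1-e^{-y}$. Hence $z(p)=x_d(-\log(1-p)+o(1))$. Theorem 2.5(2) now follows from (3.1) with $T=\infty$.

By (3.1) we also have $q_{N,T}=x_d(y_\alpha+o(1))$, where
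$$\kappa_\beta\,y_\alpha\,e^{-(1-2\beta)\theta}=-\log(1-\alpha).$$
Inserting this into (3.1) with $T=\infty$ proves (3.2).

Finally, suppose $N\log d/T\to\infty$. For every fixed $\theta>0$, the horizon $T'=\lceil N\log d/\theta\rceil$ eventually exceeds $T$, so $L_{N,T}\ge L_{N,T'}$. Apply (3.2) to $T'$ and let $\theta\to\infty$. ∎

### C.3 Equicorrelated components

Under (E), write
$$X=\sqrt\rho\,X^0\mathbf 1+\sqrt{1-\rho}\,X',$$
where $X^0$ is a scalar field and $X'$ is an independent field with independent components. Decompose $Z$ in the same way, and put $a_d=\sqrt{2\log d}$. Theorem 2.2 shows that the detector built from $X'$ is at most $a_d+o_P(1)$.

Fix $\lambda$. On the windows with $s<\lambda$, the scales are bounded away from one. By Lemma B.1, applied to a multiple of $X'$, there is $a<1$ such that the supremum of $\|X'\|$ over these windows is at most $a\,a_d$ with probability tending to one. Also $\sup|X^0|<\infty$ almost surely, by Lemma B.1 applied to $X^0/2$.

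On the windows with $s\ge\lambda$, (B.1) and (B.3) give $\sup|X^0|\le|Z^0|+\mathcal O_P(\lambda^{-1/2})$. Letting first $d\to\infty$ and then $\lambda\to\infty$, we obtain
$$G_N\le\sqrt\rho\,|Z^0|+\sqrt{1-\rho}\,a_d+o_P(1).$$

Conversely, consider the component that maximizes $\operatorname{sign}(Z^0)Z'_j$. It shows that
$$\|Z\|\ge\sqrt\rho\,|Z^0|+\sqrt{1-\rho}\,a_d-o_P(1).$$
Since $\|Z\|\le G_N$, both variables converge in law to $\sqrt\rho\,|Z^0|$ after subtracting $\sqrt{1-\rho}\,a_d$. This proves Theorem 2.5(3).

For Theorem 3.2(2), note that
$$\|W(t_T)\|/t_T^\beta\le G_{N,T}\le G_N.$$
The left side has the law of $t_T^{1/2-\beta}\|Z\|$. If $T/(Nm)\to\infty$, then $m(1-t_T^{1/2-\beta})\to0$. So $G_{N,T}$ has the same centered limit as $G_N$. The limit law is continuous and strictly increasing on $(0,\infty)$, which gives $L_{N,T}\to\alpha$. ∎

## D Proof of Theorem 3.1

Throughout this section, fix $\gamma=(\beta+1/2)/2$.

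**Proof of (1).** Fix $A>0$ and put $x=m-A\sigma$. Eventually $x\ge\sigma$ and $\nu x\ge m$, so (B.4) applies. Moreover,
$$xt_T^{\gamma-1/2}-m\ge c\,x\min(N/T,1)-A\sigma\to\infty.$$
By (B.4) and (E.2), $\mathbb P(G_{N,T}>x)\to0$. Hence $q_{N,T}\le x$ eventually, and (E.1) gives
$$L_{N,T}\ge\bar F(m-A\sigma)\ge\Phi(A).$$
Let $A\to\infty$. ∎

**Proof of (2).** Write $q=q_{N,T}$ and $\lambda=T/N$. The median $m$ is bounded away from zero, so $\lambda\to\infty$.

Since $G_{N,T}\ge\|X(0,\lambda)\|$, we have $q\ge t_T^{1/2-\beta}m$. Theorem 2.2 and (E.2) give $q=\mathcal O(m)$. By Lemma E.2, moving $q$ by $o(1/m)$ therefore changes $\bar F(q)$ by $o(1)$. Our assumption ensures that both $\lambda^{-1/2}$ and $q/\lambda$ are $o(1/m)$.

Put $G^+=\sup_{k\ge T}\widetilde\Gamma_N^\beta(k)$. The law of $G_{N,T}$ is continuous, and $\|X(0,\lambda)\|\le\min(G_{N,T},G^+)$. Hence
$$0\le L_{N,T}-\alpha\le\mathbb P(G^+>q)-\mathbb P\big(\|X(0,\lambda)\|>q\big).$$
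The last probability equals $\bar F(qt_T^{\beta-1/2})=\bar F(q)+o(1)$. It remains to prove
$$\mathbb P(G^+>q)\le\bar F(q)+o(1).\tag{D.1}$$
By passing to subsequences, we may assume that $m$ is bounded or that $m\to\infty$.

Suppose $m$ is bounded. By (B.1) and (B.3), for every fixed $A>0$,
$$\mathbb P(G^+>q)\le\bar F\big(q-A\lambda^{-1/2}\big)+\mathbb P(2Y_*>A).$$
The first term is $\bar F(q)+o(1)$. Since $Y_*$ is tight, letting $A\to\infty$ proves (D.1).

Suppose $m\to\infty$. Then $q\to\infty$, and eventually $\nu q\ge m$. Proposition B.2 with $\mathcal K=\{k\ge T\}$ gives
$$\mathbb P(G^+>q)\le\mathbb P\Big(\sup_{t_T\le t\le1}\|W(t)\|>q\sqrt{t_T}\Big)+o(1).$$
Stop at the first time $t\ge t_T$ with $\|W(t)\|\ge q\sqrt{t_T}$, and follow the component that attains the norm. Its remaining increment up to time one has variance at most $\sigma^2/\lambda$. By the strong Markov property, the probability on the right is at most
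$$\frac{\bar F\big(q\sqrt{t_T}-A\sigma\lambda^{-1/2}\big)}{\Phi(A)}=\frac{\bar F(q)+o(1)}{\Phi(A)}$$
for every fixed $A>0$. Letting $A\to\infty$ again proves (D.1). ∎

## E Background results

**Lemma E.1 (Gaussian isoperimetry [17]).** *Let $F=1-\bar F$. For $x>0$ and $v\ge0$,*
$$\Phi^{-1}\big(F(x+\sigma v)\big)\ge\Phi^{-1}\big(F(x)\big)+v.\tag{E.1}$$
*In particular, for $x\ge m$,*
$$\bar F(x+\sigma v)\le e^{-v^2/2}\,\bar F(x).\tag{E.2}$$

Inequality (E.1) is the isoperimetric inequality applied to the $\sigma$-Lipschitz function $g\mapsto\|\Sigma^{1/2}g\|$. To deduce (E.2), use $\bar\Phi(a+v)\le e^{-v^2/2}\bar\Phi(a)$ for $a\ge0$.

The next bound follows the anti-concentration argument of [18].

**Lemma E.2.** *If $\Sigma_{jj}\ge\underline\sigma^2>0$ for all $j$, then for $x\ge0$ and $\epsilon>0$,*
$$\mathbb P(x<\|Z\|\le x+\epsilon)\le\frac\epsilon{\underline\sigma}\Big(1+\frac{x+\epsilon}{\underline\sigma}\Big).$$

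*Proof.* List the variables $(\pm Z_j-x)/\sqrt{\Sigma_{jj}}$, with $Z_j$ now the $j$th component of $Z$, as $g_i-x_i$. Here $g_i$ is standard normal and $0\le x_i\le x/\underline\sigma$. Among almost surely equal $g_i$, keep one with the smallest $x_i$. Let $M=\max_i(g_i-x_i)$. The event in the lemma implies $0<M\le\epsilon/\underline\sigma$.

The density of $M$ at $u$ is $\sum_i\phi(u+x_i)\pi_i(u)$. Here $\pi_i(u)$ is the probability that all other variables are at most $u$, given $g_i-x_i=u$. Regressing on $g_i$ shows that $\pi_i$ is nondecreasing, because all correlations are at most one. Integrating the density over $[u,\infty)$ therefore gives
$$\sum_i\bar\Phi(u+x_i)\pi_i(u)\le1.$$
Since $\phi(v)\le(1+v)\bar\Phi(v)$ for $v\ge0$, the density is at most $1+u+x/\underline\sigma$ for $u\ge0$. Integrate over $(0,\epsilon/\underline\sigma]$. ∎

**Lemma E.3 (Normal comparison [14, Theorem 4.2.1 and Lemma 4.3.2]).** *Let $g,g'$ be centered Gaussian vectors with unit variances and correlation matrices $\Lambda,\Lambda'$. Put $r_{ab}=\max(|\Lambda_{ab}|,|\Lambda'_{ab}|)$. Suppose that $r_{ab}\le r_0<1$ whenever $\Lambda_{ab}\ne\Lambda'_{ab}$. For thresholds $u_a\ge x>0$,*
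$$\big|\mathbb P(|g_a|\le u_a\ \forall a)-\mathbb P(|g'_a|\le u_a\ \forall a)\big|\le C(r_0)\sum_{a<b}|\Lambda_{ab}-\Lambda'_{ab}|\exp\Big(-\frac{x^2}{1+r_{ab}}\Big).$$
*Moreover, under (W) we have $\sup_{n\ge1}|\varrho(n)|<1$. If in addition $d\,\bar\Phi(x)$ is bounded, then*
$$d\sum_{n=1}^d|\varrho(n)|\exp\Big(-\frac{x^2}{1+|\varrho(n)|}\Big)\to0.$$

The two-sided form stated here follows by applying the cited theorem to $(g,-g)$ and $(g',-g')$.
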